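\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\floatname{algorithm}{Procedure}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LC}{\mathbf{C}}

\title{An ergodic theorem for stochastically monotone well-structured transition systems}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{An ergodic theorem for stochastically monotone pWSTS}
\authorrunning{Claude}
\Copyright{}

\begin{document}
\nolinenumbers
\maketitle

\begin{abstract}
Stochastically monotone probabilistic well-structured transition systems (pWSTS) are the order-preserving Markov chains on countable well-quasi-orders. They are known to be decisive, but decisiveness does not say how much of its time a run spends in a target. We prove an ergodic theorem for the whole class, with no assumption of irreducibility, recurrence, moments or finite branching. The chain extends to the ideal completion of its state set, and almost every run equidistributes in a single positive recurrent class of this extension. Hence every upward-closed set almost surely has a limit frequency, and the distribution at time $n$ converges on the completion up to periodicity. For monotone decision processes on the same state sets, with finitely many actions per state and bounded costs to be minimized, we prove that the optimal average cost converges and is approached by deterministic stationary policies. We then give a procedure that approximates the distribution of limit frequencies for stochastically monotone counter systems of any dimension. It is always sound, and it terminates under a non-zero drift condition. The usual effectiveness assumptions on pWSTS do not suffice for this task, already for Galton--Watson processes with two types.
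\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{General context.}
The theory of well-structured transition systems (WSTS)~\cite{ACJT,FS} shows that monotonicity with respect to a well-quasi-order can often replace finiteness of the state set. Faure, Finkel, Fougea and Ye~\cite{FFFY} brought this idea to Markov chains by introducing probabilistic WSTS (pWSTS). They proved that a stochastically monotone pWSTS is decisive, in the sense of~\cite{ABM}, for each upward-closed target. Under effectiveness assumptions, its coverability probabilities can therefore be approximated. Explicit horizons for this approximation were later given in~\cite{FFY}.

These results concern the first visit to a target. The other half of the theory of finite Markov chains concerns the long run: a run settles in one recurrent class, its time averages converge, and its distribution converges up to a period. Availability, utilization and throughput are defined by such limits. On an infinite state set they may fail to exist. We ask whether well-structure restores them.

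\textbf{Related work and gap.}
In verification, limiting behaviour has been analysed for chains with a finite eager attractor, such as probabilistic lossy channel systems~\cite{ABMS}. Chains that may drift to infinity are much less understood. For probabilistic vector addition systems with states (pVASS), Br\'azdil, Kiefer, Ku\v{c}era and Novotn\'y~\cite{BKKN} ask three questions. Do limit frequencies exist almost surely? Are they discrete random variables? Can they be approximated? They answer positively for one counter, and for two counters under a stability condition that excludes null recurrence. They also refute a classical ergodicity claim for stochastic Petri nets, and conjecture that frequencies can fail to exist with three counters. In arbitrary dimension, positive recurrence of random walks in the orthant is undecidable~\cite{Gamarnik}.

In probability and economics, there is a large literature on the stability of monotone chains; see~\cite{HP,KS16,FoSch,KS26}. It seeks a unique stationary regime, through mixing, splitting or contraction conditions, together with a tightness or boundedness condition. A pWSTS need not satisfy any of these. It may have infinitely many regimes, and some coordinates may be transient or null recurrent while the others keep fluctuating. Such partial stability has been studied for particular monotone queueing systems, by saturating some of the queues~\cite{Szp,BJL}.

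For decision processes, stationary policies are average-optimal when states and actions are finite~\cite{Blackwell}. They need not even be nearly optimal on countable state sets~\cite{Ross}. Positive results use hypotheses such as bounds on relative values~\cite{Sennott} or precompactness~\cite{Renault}.

To our knowledge, no ergodic theorem was known for all stochastically monotone pWSTS, or even for all stochastically monotone chains on $\Nat^d$.

\textbf{Long-Run Coverability Problem.}
Let $(X_n)$ be a stochastically monotone pWSTS and $U$ an upward-closed set. The problem is to determine whether the \emph{frequency}
\[
\Phi_U=\lim_{n\to\infty}\frac1n\,\bigl|\{k<n : X_k\in U\}\bigr|
\]
exists, to describe its distribution, and to approximate it.

\textbf{Contributions.}
\begin{romanenumerate}
\item Our main result is an ergodic theorem for every stochastically monotone pWSTS (Theorem~\ref{thm:ergodic}). Almost every run equidistributes in one positive recurrent class of a canonical chain on ideals. In particular $\Phi_U$ exists and is discrete. Its values lie in a well-ordered set, and it vanishes only on the runs that lose access to $U$ (Corollary~\ref{cor:gap}). This strengthens the decisiveness theorem of~\cite{FFFY}, and answers the first two questions of~\cite{BKKN} for stochastically monotone systems of every dimension.

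\item In the same generality, the distribution of $X_n$ converges on the completion up to periodicity. One side of this convergence is uniform in the initial state (Theorem~\ref{thm:law}).

\item For monotone decision processes on a countable well-quasi-order, with finite action sets and bounded costs, the minimal average cost over $n$ steps converges. From each initial state, a deterministic stationary policy comes within $\varepsilon$ of the limit (Theorem~\ref{thm:control}).

\item For stochastically monotone counter systems of any dimension that satisfy a non-zero drift condition, we approximate the distribution of $\Phi_U$ and the probability of covering $U$ infinitely often (Theorem~\ref{thm:algo}, Corollary~\ref{cor:repeated}). No algorithm approximates the mean of $\Phi_U$ for all effective stochastically monotone pWSTS (Proposition~\ref{prop:undec}).
\end{romanenumerate}

The proofs share one observation. In the completion of a well-quasi-order, whatever is close to a point is also \emph{below} it. A run that comes close to a stationary regime just once is therefore dominated by that regime forever. Two regimes between which a run oscillates would have to dominate each other.

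\textbf{Roadmap.}
Section~\ref{sec:preli} fixes notation. Section~\ref{sec:ergodic} builds the completed chain and proves the two convergence theorems. Section~\ref{sec:control} treats decision processes, and Section~\ref{sec:algo} gives the approximation procedure. Section~\ref{sec:appli} discusses Galton--Watson processes and a queueing model, and Section~\ref{sec:ccl} lists open problems.

\section{Preliminaries}
\label{sec:preli}

We first recall well-quasi-orders, and then the classical facts on Markov chains that we use.

\subsection{WSTS}

Throughout, $(S,\le)$ is a countable non-empty \emph{well-quasi-order} (wqo): each infinite sequence has two terms $x_i\le x_j$ with $i<j$. We write $\up A$ and $\dn A$ for the upward and downward closures of $A$. Every set $A\subseteq S$ contains a finite set $B$ with $\up B=\up A$, called a \emph{basis} of $\up A$. There are thus only countably many upward-closed sets, and countably many downward-closed ones. An \emph{ideal} is a non-empty downward-closed set in which any two elements have a common upper bound. A function is \emph{monotone} if it is non-decreasing.

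A WSTS is a wqo with a relation $\to$ such that $x\le x'$ and $x\to y$ imply $x'\to y'$ for some $y'\ge y$. The set of states reachable from $x$ is $\Post^*(x)$, and $\Pred^*(U)$ is the set of states that can reach $U$. We put $\widetilde U=S\setminus\Pred^*(U)$. If $U$ is upward-closed, so is $\Pred^*(U)$.

\subsection{Markov Chains}

A \emph{kernel} $Q$ on a countable set assigns a probability distribution $Q(x)$ to each state. We write $\mu f$ for the integral of $f$ under $\mu$, $Qf$ for the function $x\mapsto Q(x)f$, and $\mu Q$ for the distribution after one step from $\mu$.

\begin{definition}
A kernel $Q$ on a countable quasi-ordered set is \emph{monotone} if $x\le y$ implies $Q(x)(U)\le Q(y)(U)$ for all upward-closed $U$. A \emph{stochastically monotone pWSTS} is a countable wqo $S$ with a monotone kernel $P$.
\end{definition}

These are the Markov chains so named in~\cite{FFFY}. Indeed, taking $U=\up y$ shows that the transitions of positive probability form a WSTS. A monotone kernel maps non-negative monotone functions to monotone functions, so its powers are monotone. We denote by $(X_n)$ the chain with kernel $P$, by $(\mathcal F_n)$ its filtration, and by $\Prob_x,\Esp_x$ its law and expectation from $x$.

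Let $Q$ be a kernel on a countable set. From now on, \emph{class} means positive recurrent communicating class. Each class $C$ carries a unique stationary distribution $\pi_C$. Facts (M1)--(M3) can be found in~\cite{Chung}.

\begin{description}
\item[(M1)] Every stationary distribution $\nu$ is a countable mixture of distributions $\pi_C$. The classes with positive weight are the \emph{classes of $\nu$}.
\item[(M2)] From any state of a class $C$, the time averages of a function $\varphi:C\to[0,\infty]$ tend to $\pi_C\varphi$ almost surely.
\item[(M3)] A class $C$ of period $r$ splits into $r$ cyclic parts. For $I\in C$, let $\pi_I$ be $\pi_C$ conditioned on the part of $I$. The sequence $\pi_IQ^n$ has period $r$ and mean $\pi_C$, and $Q^n(I)-\pi_IQ^n\to0$ in total variation. If $r$ divides $p$, the cyclic parts are the classes of $Q^p$ inside $C$, and the $\pi_I$ are their stationary distributions.
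\item[(M4)] If $Q$ is monotone on a countable partial order and $I\le J$, the chains from $I$ and from $J$ can be coupled so that the first is below the second at all times~\cite{KKO}.
\item[(M5)] (Azuma--Hoeffding.) If a martingale starts at $0$ and each increment lies, given the past, in an interval of length $a$, then $\Prob(M_n\le-t)\le e^{-2t^2/(na^2)}$ for $t\ge0$. In particular $M_n/n\to0$ almost surely.
\end{description}

\section{Ergodic Theory of Stochastically Monotone pWSTS}
\label{sec:ergodic}

In this section, $(S,P)$ is an arbitrary stochastically monotone pWSTS.

\subsection{The Completed Chain}

Let $\wh S$ be the set of ideals of $S$, ordered by inclusion. This is the completion used in the forward analysis of WSTS~\cite{FG}. It is countable. For $S=\Nat^d$, it is $\Nat_\omega^d$, where $\Nat_\omega=\Nat\cup\{\omega\}$. We give $\wh S$ the topology induced by the compact metrizable space $\{0,1\}^S$. For $U$ upward-closed, $D$ downward-closed and $f:S\to[0,\infty)$ monotone, let
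\[
\wh U=\{I\in\wh S: I\cap U\neq\emptyset\},\qquad
[D]=\{I\in\wh S: I\subseteq D\},\qquad
\wh f(I)=\sup_{x\in I}f(x).
\]
Thus $\wh f$ is monotone, $\wh f(\dn x)=f(x)$ and $\wh{\one_U}=\one_{\wh U}$. The next lemma collects standard properties of this space (see~\cite{GL} for background), with a proof for completeness.

\begin{lemma}
\label{lem:top}
\begin{romanenumerate}
\item $\wh S$ is compact. The sets $\wh U$ and $[D]$ are clopen. In particular, $[I]$ is a neighbourhood of the ideal $I$.
\item If $f$ is bounded and monotone, then $\wh f$ is continuous.
\item The functions $\one_{\wh U}$ span a dense subspace of the continuous functions on $\wh S$.
\item Every upward-closed subset of $\wh S$ is the intersection of a non-increasing sequence of sets $\wh U$.
\end{romanenumerate}
\end{lemma}

\begin{proof}
(i) Suppose that ideals $I_n$ converge in $\{0,1\}^S$ to a set $D$. Then $D$ is downward-closed. For large $n$, $I_n$ avoids a finite basis of $S\setminus D$, so $I_n\subseteq D$. Hence $D$ is non-empty. Any two elements of $D$ lie in such an $I_n$, where they have an upper bound. So $D$ is an ideal, and $\wh S$ is closed. If $B$ is a basis of $U$, then $\wh U=\bigcup_{b\in B}\{I: b\in I\}$ is clopen. Finally, $[D]$ is the complement of $\wh{S\setminus D}$.

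(ii) Let $I_n\to I$ and $x\in I$. For large $n$ we have $x\in I_n\subseteq I$, so $f(x)\le\wh f(I_n)\le\wh f(I)$.

(iii) Since ideals are directed, $\wh U\cap\wh V=\wh{U\cap V}$. The span is therefore an algebra. It contains the constants and separates points, so the Stone--Weierstrass theorem applies.

(iv) Enumerate the complement of the given set as $I_1,I_2,\dots$, and let $U_k=S\setminus(I_1\cup\dots\cup I_k)$. An ideal contained in a finite union of downward-closed sets is contained in one of them. So $\wh{U_k}$ consists of the ideals contained in none of $I_1,\dots,I_k$, and these sets decrease to the given one.
\end{proof}

By (i), the set of distributions on $\wh S$ is compact for weak convergence. By (iii), a distribution is determined by its values on the sets $\wh U$, and a sequence converges weakly exactly when these values converge. We call a kernel on $\wh S$ \emph{regular} if it is monotone and maps continuous functions to continuous functions. Powers of a regular kernel are regular.

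\begin{proposition}
\label{prop:completion}
There is a unique kernel $\wh P$ on $\wh S$ such that $\wh P(I)(\wh U)=\sup_{x\in I}P(x)(U)$ for all $I$ and all upward-closed $U$. It is regular, and $(\dn X_n)$ is a Markov chain with kernel $\wh P$.
\end{proposition}

\begin{proof}
An ideal $I$ is countable and directed, so it has a cofinal sequence $x_0\le x_1\le\cdots$. The image of $P(x_n)$ under $y\mapsto\dn y$ gives mass $P(x_n)(U)$ to $\wh U$, and this increases to $\sup_{x\in I}P(x)(U)$. These images thus have a weak limit, which is the required $\wh P(I)$. For $I=\dn x$ it is the image of $P(x)$, which proves the last claim.

The function $\wh P\one_{\wh U}=\wh{P\one_U}$ is continuous and monotone. Regularity follows from Lemma~\ref{lem:top}(iii) and (iv).
\end{proof}

\begin{example}
On $\Nat$, let $n$ move to $n+1$ with probability $p\in(0,1)$, and to $\max(n-1,0)$ otherwise. The completion adds an absorbing state $\omega$. For $p<1/2$, runs equidistribute according to a geometric law on $\Nat$. For $p\ge1/2$, they equidistribute in the class $\{\omega\}$, which they never reach. When $p=1/2$, they do so while returning to $0$ infinitely often.
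\end{example}

\subsection{Almost Sure Convergence}

\begin{proposition}
\label{prop:regular}
Let $(Y_n)$ be a chain on $\wh S$ with a regular kernel $Q$ and any initial state. Almost surely, there is a class $C$ of $Q$ such that the empirical distributions $\nu_n=\frac1n\sum_{k<n}\delta_{Y_k}$ converge weakly to $\pi_C$.
\end{proposition}

\begin{proof}
\emph{1. Limit points are stationary.} This step is Breiman's argument~\cite{Breiman}. By (M5), almost surely, for each of the countably many upward-closed $U$,
\[
\frac1n\sum_{k<n}\bigl(\one_{\wh U}(Y_{k+1})-Q\one_{\wh U}(Y_k)\bigr)\longrightarrow0 .
\]
Both $\one_{\wh U}$ and $Q\one_{\wh U}$ are continuous. So every limit point $\nu$ of $(\nu_n)$ satisfies $\nu(\wh U)=\nu Q(\wh U)$ for all $U$, and is stationary.

\emph{2. Domination.} Fix a time $m$, a class $C$, an ideal $I\in C$ and an upward-closed $U$. The Markov property at time $m$, (M4) and (M2) show that, almost surely,
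\begin{equation}
\label{eq:dom}
Y_m\subseteq I\quad\Longrightarrow\quad\limsup_n\nu_n(\wh U)\le\pi_C(\wh U).
\end{equation}
There are countably many choices of $(m,C,I,U)$, so almost surely \eqref{eq:dom} holds for all of them.

\emph{3. Conclusion.} Fix a run that has the properties of Steps 1 and 2. Let $\nu,\nu'$ be limit points of $(\nu_n)$, let $C$ be a class of $\nu$, and let $I\in C$. The clopen set $[I]$ has positive $\nu$-measure, so the run visits it. By \eqref{eq:dom},
\begin{equation}
\label{eq:two}
\nu'(\wh U)\le\pi_C(\wh U)\qquad\text{for all $U$ and all classes $C$ of $\nu$.}
\end{equation}
Averaging over $C$ gives $\nu'(\wh U)\le\nu(\wh U)$. By symmetry $\nu'=\nu$, so $(\nu_n)$ converges by compactness. Now \eqref{eq:two} says that each $\pi_C(\wh U)$ is at least the weighted mean $\nu(\wh U)$ of these numbers. They are therefore all equal to it, and $\nu=\pi_C$.
\end{proof}

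We call $C$ the \emph{limit class} of the run. We write $\LC$ for the limit class of $(\dn X_n)$. It is a random variable with countably many values.

\begin{theorem}[Ergodic theorem]
\label{thm:ergodic}
Let $(S,P)$ be a stochastically monotone pWSTS and $x\in S$. There is a random class $\LC$ of $\wh P$ such that, for every monotone $f:S\to[0,\infty)$, bounded or not,
\[
\frac1n\sum_{k<n}f(X_k)\longrightarrow\pi_\LC\wh f\in[0,\infty]\qquad\Prob_x\text{-almost surely.}
\]
In particular, almost surely, $\Phi_U=\pi_\LC(\wh U)$ for all upward-closed $U$, and every finite Boolean combination of upward-closed sets has a limit frequency.
\end{theorem}

\begin{proof}
For bounded $f$, combine Propositions~\ref{prop:completion} and~\ref{prop:regular} with Lemma~\ref{lem:top}(ii). For general $f$, applying this to $\min(f,M)$ and letting $M\to\infty$ shows that the lower limit is at least $\pi_\LC\wh f$. For the upper limit, the proof of \eqref{eq:dom} applies with $\wh f$ in place of $\one_{\wh U}$, since the first $m$ terms $f(X_k)$ are finite. The run visits $[I]$ for $I\in\LC$, so the upper limit is at most $\pi_\LC\wh f$. Finally, the indicator of a Boolean combination is a linear combination of indicators of upward-closed sets.
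\end{proof}

\begin{corollary}
\label{cor:gap}
Let $U$ be upward-closed. There is a well-ordered set $W_U\subseteq[0,1]$ that contains $\Phi_U$ almost surely, from every initial state. Moreover, there is $\beta>0$ such that, from every initial state, almost every run either enters $\widetilde U$ or satisfies $\Phi_U\ge\beta$.
\end{corollary}

\begin{proof}
The function $g(x)=\Esp_x\Phi_U=\lim_n\frac1n\sum_{k<n}P^k\one_U(x)$ is monotone. As $S$ is a wqo, $g(S)$ contains no infinite strictly decreasing sequence, and then neither does its closure $W_U$. Since $\Phi_U$ is unchanged by deleting a prefix of the run, $g(X_n)=\Esp_x[\Phi_U\mid\mathcal F_n]$. This tends to $\Phi_U$ almost surely, so $\Phi_U\in W_U$.

Suppose that the run stays in $V=\Pred^*(U)$. Then $\pi_\LC(\wh V)=1$, so some $I\in\LC$ contains some $y\in V$. For a suitable $k$ we have $\wh P^k(I)(\wh U)\ge P^k(y)(U)>0$. By stationarity, $\Phi_U=\pi_\LC(\wh U)>0$. Take for $\beta$ the least positive element of $W_U\cup\{1\}$.
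\end{proof}

\begin{remark}[Both hypotheses are needed]
The simple random walk on $\mathbb Z$ is monotone, and its fraction of time in $\Nat$ almost surely has no limit. The map $n\mapsto n+1$ is monotone on $(\Nat,=)$, where a set without density is upward-closed. So the theorem can fail in the presence of either infinite descending chains or infinite antichains.

Well-structure and decisiveness are not enough either. On $\Nat\times\{0,1\}$ with the product order, let $(n,b)$ move to $(n+1,1)$ with probability $p_n\in\{1/3,2/3\}$, and to $(n+1,0)$ otherwise. The transitions form a WSTS, and every non-empty upward-closed set is reached almost surely. If $(p_n)$ has no Ces\`aro limit, then $\Nat\times\{1\}$ almost surely has no frequency.
\end{remark}

\subsection{Convergence in Distribution}

To remove the time average, we attach a phase to the limit class. For $p\ge1$, Proposition~\ref{prop:regular} applies to $\wh P^p$. Let $\nu^{(p)}$ be the limit of the empirical distributions of $(\dn X_{pk})_{k\ge0}$. If $p$ divides $p'$, then $\nu^{(p')}\le(p'/p)\,\nu^{(p)}$ as measures.

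Let $r$ be the period of $\LC$. Then $\nu^{(r)}$ is the stationary distribution of a class of $\wh P^r$ inside $\LC$. By (M3), it equals $\pi_I$ for some $I\in\LC$. For the same reason, $\nu^{(p)}=\pi_I$ whenever $r$ divides $p$. We define
\[
\Pi_0=\nu^{(r)}=\lim_{m\to\infty}\nu^{(m!)},\qquad \Pi_n=\Pi_0\wh P^{\,n\bmod r}\quad(n\in\mathbb Z).
\]
This is a random periodic sequence of distributions on $\wh S$, with mean $\pi_\LC$.

\begin{theorem}
\label{thm:law}
Let $(S,P)$ be a stochastically monotone pWSTS and let $f:S\to[0,1]$ be monotone. Put $e_n(x)=\Esp_xf(X_n)-\Esp_x[\Pi_n\wh f\,]$. Then
\[
e_n(x)\to0\ \text{ for every }x\in S,\qquad\text{and}\qquad\inf_{x\in S}e_n(x)\to0 .
\]
\end{theorem}

\begin{proof}
Let $g_n(x)=\Esp_x[\Pi_n\wh f\,]$ for $n\in\mathbb Z$, so that $e_n=P^nf-g_n$.

\emph{1. Properties of $g_n$.} For continuous $\varphi$, the averages over $k$ of $\varphi(\dn X_{pk+1})-\wh P\varphi(\dn X_{pk})$ tend to $0$ by (M5). Deleting the first state of the run therefore replaces $\nu^{(p)}$ by $\nu^{(p)}\wh P$, and $\Pi_n$ by $\Pi_{n+1}$. Hence $Pg_n=g_{n+1}$ for $n\in\mathbb Z$, and $Pe_n=e_{n+1}$ for $n\ge0$. By periodicity,
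\begin{equation}
\label{eq:per}
|g_{n+k}(x)-g_n(x)|\le\Prob_x(r\text{ does not divide }k)\qquad(n,k\in\mathbb Z).
\end{equation}
The function $g_0=\lim_m\lim_N\frac1N\sum_{k<N}P^{m!k}f$ is monotone. So is $g_n=P^ng_0$ for $n\ge0$, and so is $g_n=\lim_mg_{n+m!}$ for $n<0$.

\emph{2. We have $\limsup_ne_n(x)\le0$.} Fix an ideal $I$ in a class of period $p$, and let $A=\{\Pi_0=\pi_I\}$. Given $\varepsilon>0$, choose $m$ and $A'\in\mathcal F_m$ with $\Prob_x(A\triangle A')\le\varepsilon$. Let $\tau$ be the least multiple of $p$ such that $\tau\ge m$ and $X_\tau\in I$. It is finite on $A$, because $\pi_I([I])>0$. The event $A''=A'\cap\{\tau<\infty\}$ thus belongs to $\mathcal F_\tau$ and satisfies $\Prob_x(A\triangle A'')\le\varepsilon$. On $A''$, as $n\to\infty$, monotonicity and (M3) give
\[
\Esp_x[f(X_n)\mid\mathcal F_\tau]=P^{n-\tau}f(X_\tau)\le\wh P^{\,n-\tau}\wh f(I)=\pi_I\wh P^{\,n}\wh f+o(1).
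\]
We integrate over $A''$, replace $A''$ by $A$ at a cost of $\varepsilon$, and let $\varepsilon\to0$. This yields $\limsup_n\Esp_x[\one_A(f(X_n)-\Pi_n\wh f\,)]\le0$. Countably many such events $A$ partition the probability space, and the integrand is bounded. The claim follows by summation.

\emph{3. Convergence at most times.} The Ces\`aro means of $P^nf(x)$ and of $g_n(x)$ both tend to $\Esp_x[\pi_\LC\wh f\,]$. Together with Step 2, this gives $\frac1n\sum_{k<n}|e_k(x)|\to0$. So for every $\varepsilon>0$, the set $\{k:|e_k(x)|>\varepsilon\}$ has density zero.

\emph{4. A uniform lower bound.} Let $\varepsilon=1/N$. Let $B$ be the union of finite bases of the sets $\{g_0\ge j\varepsilon\}$, for $0\le j\le N$. Each $y\in S$ is above some $b\in B$ with $g_0(b)\ge g_0(y)-\varepsilon$. So a monotone function that is at least $g_0-\eta$ on $B$ is at least $g_0-\eta-\varepsilon$ on $S$.

Choose $p$ such that $\Prob_b(r\text{ does not divide }p)\le\varepsilon$ for all $b\in B$. By Step 3, some positive multiple $k$ of $p$ satisfies $|e_k|\le\varepsilon$ on $B$. By \eqref{eq:per}, we have $P^kf\ge g_0-2\varepsilon$ and $g_{-k}\ge g_0-\varepsilon$ on $B$. Hence, on all of $S$,
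\[
P^kf\ge g_0-3\varepsilon\qquad\text{and}\qquad g_{-k}\ge g_0-2\varepsilon .
\]
Applying $P^k$ to the second inequality gives $g_0\ge g_k-2\varepsilon$. Thus $e_k\ge-5\varepsilon$ on $S$, and $e_n=P^{n-k}e_k\ge-5\varepsilon$ on $S$ for all $n\ge k$. With Step 2, this proves both assertions.
\end{proof}

\begin{corollary}
\label{cor:law}
Let $A$ be a finite Boolean combination of upward-closed sets and $x\in S$. Then $\Prob_x(X_n\in A)=a_n+o(1)$, where $(a_n)$ is a uniform limit of periodic sequences. If $\inf_yP(y)(y)>0$, then $\Prob_x(X_n\in A)$ converges.
\end{corollary}

\begin{proof}
By linearity, we may assume that $A$ is upward-closed. Then $a_n=\Esp_x[\Pi_n(\wh A)]$ is a countable mixture of periodic sequences with values in $[0,1]$, which gives the first claim. If $P(y)(y)\ge\alpha>0$ for all $y$, then $\wh P(I)\ge\alpha\delta_I$, by passing to the weak limit in the construction of $\wh P(I)$. All classes then have period $1$.
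\end{proof}

\section{Monotone Decision Processes}
\label{sec:control}

We now give each state $x\in S$ a finite non-empty set of actions. Action $a$ has a cost $c(x,a)\in[0,1]$ and a successor distribution $P(x,a)$. We write $c_k$ for the cost paid at step $k$. For $h:S\to[0,\infty]$, let
\[
Th(x)=\min_a\bigl(c(x,a)+P(x,a)h\bigr),\qquad T_0h(x)=\min_aP(x,a)h .
\]
Then $v_n=T^n0$ is the least expected total cost over $n$ steps, among all policies. We call the process \emph{monotone} if $Th$ is monotone whenever $h$ is bounded and monotone. This holds, for instance, if all states share the same actions and each action has a monotone cost and a monotone kernel. Since $T_0h=\lim_{t\to\infty}T(th)/t$, the operator $T_0$ then preserves bounded monotone functions too.

A policy usually destroys the monotonicity of the kernel, so Theorem~\ref{thm:ergodic} does not apply. The completion can still be used.

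\begin{theorem}
\label{thm:control}
Consider a monotone decision process on a countable wqo, with finite action sets and costs in $[0,1]$. For every state $x$, the sequence $v_n(x)/n$ has a limit $g(x)$. For every $x$ and $\varepsilon>0$, some deterministic stationary policy $\sigma$ satisfies
\[
\limsup_n\frac1n\,\Esp^\sigma_x\sum_{k<n}c_k\le g(x)+\varepsilon .
\]
\end{theorem}

\begin{proof}
\emph{1. Definition of $g$.} For $\rho\in[0,1]$, let $h^\rho_0=0$ and $h^\rho_{k+1}=\max(0,Th^\rho_k-\rho)$. Each of these functions is bounded and monotone. They are non-decreasing in $k$ and non-increasing in $\rho$. Their limit $h^\rho:S\to[0,\infty]$ satisfies
\begin{equation}
\label{eq:bias}
Th^\rho\le h^\rho+\rho,
\end{equation}
by monotone convergence and finiteness of the action sets. Since $h^1=0$, we can define the monotone function $s(y)=\inf\{\rho:h^\rho(y)<\infty\}$.

If $h^\rho(y)<\infty$, then by \eqref{eq:bias} an action that attains $Th^\rho(y)$ leads only to states where $h^\rho$ is finite. Hence $T_0s\le s$. The functions $T_0^ks$ thus decrease to a monotone function $g\le s$, and $T_0g=g$.

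\emph{2. The policy.} Let $N\ge1$ and $\delta>0$. Let $s_N(y)$ be the least $\rho\in\{0,1/N,\dots,1\}$ with $h^\rho(y)<\infty$, so that $s_N\le s+1/N$. The functions $W_0=s_N$ and $W_{k+1}=\min(s_N,\delta+T_0W_k)$ decrease to a function $W\ge0$ with
\[
W=\min(s_N,\delta+T_0W),\qquad W\le T_0^ks+1/N+k\delta\quad\text{for all }k.
\]
By choosing $k$, and then $N$ and $\delta$, we ensure that $W(x)\le g(x)+\varepsilon$.

Call $y$ \emph{settled} if $W(y)=s_N(y)$. In a settled state, let $\sigma$ play an action that attains $Th^{s_N(y)}(y)$. In any other state, let it play an action that attains $T_0W(y)$. Every successor $y'$ of a settled state $y$ satisfies $W(y')\le s_N(y')\le s_N(y)=W(y)$. From an unsettled state, the mean of $W$ drops by $\delta$. Hence $\Esp^\sigma_xW(X_m)\le W(x)$ for all $m$, and the expected number of visits to unsettled states is at most $1/\delta$. Almost surely, the states are eventually all settled, and $s_N(X_n)$ is then non-increasing, so it is eventually constant.

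Let $\theta_m$ be the first time $n\ge m$ at which $X_n$ is unsettled or $s_N(X_n)\ne s_N(X_m)$. We have shown that $\Prob^\sigma_x(\theta_m<\infty)\to0$. With $\rho=s_N(X_m)$, telescoping \eqref{eq:bias} gives
\[
\Esp^\sigma_x\Bigl[\sum_{m\le k<\min(n,\theta_m)}(c_k-\rho)\Bigm|\mathcal F_m\Bigr]\le h^\rho(X_m)<\infty .
\]
So $\limsup_n\frac1n\Esp^\sigma_x[\sum_{k<n}c_k\mid\mathcal F_m]\le s_N(X_m)+\Prob^\sigma_x(\theta_m<\infty\mid\mathcal F_m)$. The averages are bounded by $1$, and $s_N(X_m)=W(X_m)$ when $\theta_m=\infty$. Fatou's lemma therefore yields
\[
\limsup_n\frac1n\Esp^\sigma_x\sum_{k<n}c_k\le W(x)+2\,\Prob^\sigma_x(\theta_m<\infty).
\]
Letting $m\to\infty$ proves the inequality of the theorem. It remains to show that $\liminf_nv_n(x)/n\ge g(x)$.

\emph{3. A stationary limit of optimal plays.} Under an optimal $n$-step policy from $x$, let $\mu_n$ be the average over $k<n$ of the laws of $(\dn X_k,c_k,\dn X_{k+1})$. These are distributions on the compact space $\wh S\times[0,1]\times\wh S$. Take a subsequence along which $v_n(x)/n$ tends to its lower limit and $\mu_n$ tends to some $\mu$. The first and third marginals of $\mu$ are the same distribution $\nu$.

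When $\nu(I)>0$, condition $\mu$ on its first coordinate being $I$. Let $\gamma(I)$ be the mean of the second coordinate and $Q(I)$ the law of the third. Then $Q$ is a kernel on $\{I:\nu(I)>0\}$ with stationary distribution $\nu$, and $\nu\gamma=\liminf_nv_n(x)/n$. As $T_0g=g$, the mean of $g(X_k)$ is at least $g(x)$ under any policy. Since $\wh g$ is continuous, $\nu\wh g\ge g(x)$.

For bounded monotone $h$ and continuous $\varphi\ge0$, the function
\[
(I,t,J)\mapsto\varphi(I)\bigl(t+\wh h(J)-\wh{Th}(I)\bigr)
\]
is continuous. Its integral is non-negative under each $\mu_n$, hence under $\mu$. Letting $\varphi$ decrease to the indicator of a point, we obtain
\begin{equation}
\label{eq:bell}
\wh{Th}(I)\le\gamma(I)+Q\wh h(I)\qquad\text{whenever }\nu(I)>0.
\end{equation}

\emph{4. The lower bound.} Let $C$ be a class of $Q$ and $I\in C$. We claim that $\wh s(I)\le\pi_C\gamma$. As $s\le1$, it suffices to show that $h^\rho$ is finite on $I$ for each $\rho\in(\pi_C\gamma,1]$. Let $(Y_j)$ be the $Q$-chain from $I$. By \eqref{eq:bell}, the functions $\wh{h^\rho_k}$ are bounded by the solution of the recursion of optimal stopping. That is,
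\[
\wh{h^\rho_k}(I)\le\sup_{\tau\le k}\ \Esp\sum_{j<\tau}(\gamma(Y_j)-\rho),
\]
where $\tau$ ranges over stopping times.

Cut the run into i.i.d.\ excursions from $I$. Let $\ell_i$ be the length of the $i$-th one, and $Z_i$ the sum of $\gamma-\rho$ over it. Then $\Esp\ell_1<\infty$ and $\Esp Z_1=(\pi_C\gamma-\rho)\Esp\ell_1<0$. As in the classical house-selling problem~\cite{CRS}, choose $M$ with $\Esp[Z_1+(\ell_1-M)^+]\le0$. The index $R$ of the excursion that contains time $\tau$ is a bounded stopping time for the sequence of excursions. Since $|\gamma-\rho|\le1$,
\[
\sum_{j<\tau}(\gamma(Y_j)-\rho)\le\ell_R+\sum_{i\le R}Z_i\le M+\sum_{i\le R}\bigl(Z_i+(\ell_i-M)^+\bigr).
\]
By Wald's identity, the right-hand side has mean at most $M$. So $h^\rho\le M$ on $I$, which proves the claim.

By (M1), it follows that $\nu\gamma\ge\nu\wh s\ge\nu\wh g\ge g(x)$.
\end{proof}

\begin{remark}[Maximization]
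The theorem fails if monotone rewards are to be maximized. Take two incomparable copies of $\Nat$. Let $b(t)$ be the largest factorial not exceeding $t$, with $b(0)=0$. From $t$ in the first copy, one may move to $t+1$, or jump to $b(t)$ in the second copy. The second copy counts down to $0$ and stays there. The reward is $1$ in the non-zero states of the second copy, and $0$ elsewhere. From $t=0$, the best total reward is at least $k!$ over $2\,k!+1$ steps, and at most $(k-1)!$ over $k!$ steps. The optimal averages do not converge.
\end{remark}

\section{An Approximation Algorithm for Counter Systems}
\label{sec:algo}

We return to Markov chains, and turn Theorem~\ref{thm:ergodic} into an approximation procedure for a finitely presented class.

\subsection{Monotone Counter Systems}

\begin{definition}
A \emph{counter system} consists of a finite partial order $L$ of locations, integers $d,K\ge1$, and a kernel $P$ on $S=L\times\Nat^d$ of the following form. From $(q,z)$, the next state is $(q',z+\delta)$, where $\delta\in\{-K,\dots,K\}^d$. The law of $(q',\delta)$ is rational and depends only on $q$ and on the numbers $\min(z_i,K)$. The system is \emph{monotone} if $P$ is monotone for the product order.
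\end{definition}

Such a system is given by a finite table. Every pVAS and every pVASS is a counter system, though not necessarily a monotone one. We fix a monotone counter system, an initial state $x$ and a target $U=\up B$. We enlarge $K$ so that it bounds the entries of $B$.

Here $\wh S=L\times\Nat_\omega^d$, and we identify $y$ with $\dn y$. By continuity, $\wh P$ is given by the same table as $P$, with $\omega+\delta_i=\omega$. Let $\Lambda(I)$ be the set of coordinates of $I$ that equal $\omega$. It is constant along runs, so $\Lambda(C)$ makes sense for a class $C$. For $\Gamma\subseteq\{1,\dots,d\}$, let $I^\Gamma$ be obtained from $I$ by setting the coordinates in $\Gamma$ to $\omega$, and let $S_\Gamma=\{I:\Lambda(I)=\Gamma\}$. The restriction of $\wh P$ to $S_\Gamma$ is itself a stochastically monotone pWSTS. These restrictions are the induced chains of the theory of random walks in the orthant~\cite{FMM}.

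Let $\Delta_i(I)$ be the mean of $\delta_i$ in state $I$, as read from the table. It is a continuous function of $I$. We call $\pi_C\Delta_i$ the \emph{drift} of the class $C$ in coordinate $i$.

\begin{lemma}
\label{lem:drift}
\begin{romanenumerate}
\item $\Delta_i$ is monotone on the upward-closed set $\{I:i\in\Lambda(I)\}$.
\item Let $(Y_n)$ be a $\wh P$-chain with $i\notin\Lambda(Y_0)$, and let $C$ be its limit class. Almost surely, $Y_n(i)/n\to\pi_C\Delta_i$, and hence $\pi_C\Delta_i\ge0$.
\item If $C$ is a class and $i\notin\Lambda(C)$, then $\pi_C\Delta_i=0$.
\end{romanenumerate}
\end{lemma}

\begin{proof}
(i) Let $I\subseteq J$ be in this set. Replace every $\omega$ in $I$ and $J$ by the same large integer. This gives states $y\le y'$ with $y_i=y'_i$, and it does not change the table entries. By monotonicity, the mean of coordinate $i$ after one step is at most as large from $y$ as from $y'$.

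(ii) By (M5), $Y_n(i)-\sum_{k<n}\Delta_i(Y_k)=o(n)$. Apply Proposition~\ref{prop:regular}.

(iii) Apply (ii) from a state of $C$, to which the run returns infinitely often.
\end{proof}

\begin{definition}
\label{def:noncrit}
A class $C$ of $\wh P$ is \emph{admissible} if $C\subseteq[\dn\Post^*(x)]$ and $\pi_C\Delta_i\ge0$ for all $i$. The system is \emph{non-critical from $x$} if every admissible class $C$ satisfies $\pi_C\Delta_i>0$ for all $i\in\Lambda(C)$.
\end{definition}

By Lemma~\ref{lem:drift}(ii), and because $[\dn\Post^*(x)]$ is closed, $\LC$ is almost surely admissible. Non-criticality excludes drifts that are exactly zero, in the same spirit as the stability condition of~\cite{BKKN}. It allows transience and any number of limit classes.

The procedure will not compute the classes. It searches instead for finite certificates of lower and upper bounds on $\Phi_U$.

\subsection{Lower Certificates}

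A \emph{lower certificate} consists of a set $\Gamma\subseteq\{1,\dots,d\}$, a finite basis of an upward-closed subset $R$ of $S_\Gamma$, an integer $m\ge1$, and rationals $\eta>0$ and $\rho\in[0,1]$. Each element $J$ of the basis must satisfy
\begin{equation}
\label{eq:low}
\wh P(J)(R)=1,\qquad
\frac1m\sum_{k<m}\wh P^k(J)(\wh U)\ge\rho,\qquad
\frac1m\sum_{k<m}\wh P^k\Delta_i(J)\ge\eta\quad(i\in\Gamma).
\end{equation}
These conditions are decidable. By monotonicity and Lemma~\ref{lem:drift}(i), they extend to all $J\in R$. For an integer $t\ge1$, let
\[
R_t=\{y\in S: y^\Gamma\in R\text{ and }y_i\ge K+(t+1)mK\text{ for all }i\in\Gamma\},\qquad
\beta_t=\frac{4dK^4}{\eta^4t}.
\]

\begin{lemma}
\label{lem:lower}
\begin{romanenumerate}
\item For a lower certificate and $y\in R_t$, we have $\Prob_y(\Phi_U\ge\rho)\ge1-\beta_t$. Hence $\Esp_y\Phi_U\ge\rho-\beta_t$.
\item Let $C$ be a class with $\pi_C\Delta_i>0$ for all $i\in\Lambda(C)$, and let $\varepsilon>0$. There is a lower certificate with $\Gamma=\Lambda(C)$, $C\subseteq R$ and $\rho\ge\pi_C(\wh U)-\varepsilon$.
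\end{romanenumerate}
\end{lemma}

\begin{proof}
(i) Run the $\wh P$-chain $(Y_n)$ from $y^\Gamma$. It stays in $R$. Let $\Sigma_n$ be the sum of the first $n$ vectors $\delta$ drawn from the table, including their coordinates in $\Gamma$. For $i\in\Gamma$, the increment of $\Sigma(i)$ over a block of $m$ steps lies in $[-mK,mK]$ and has conditional mean at least $m\eta$. By (M5), $\Prob(\Sigma_{jm}(i)\le0)\le e^{-aj}$, where $a=\eta^2/(2K^2)$. Moreover,
\[
d\sum_{j>t}e^{-aj}\le\frac{de^{-at}}{a}\le\frac{d}{a^2t}=\beta_t .
\]
So with probability at least $1-\beta_t$, we have $\Sigma_{jm}(i)>0$ for all $j>t$ and $i\in\Gamma$. In that case $y_i+\Sigma_n(i)\ge K$ for all $n$ and all $i\in\Gamma$.

The chain from $y$ can use the same draws as $(Y_n)$ as long as its counters in $\Gamma$ are at least $K$. During that time, $X_n\in U$ if and only if $Y_n\in\wh U$. Finally, by \eqref{eq:low} and (M5) applied to blocks, the frequency of $\wh U$ along $(Y_n)$ is almost surely at least $\rho$.

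(ii) Let $R$ be the upward closure of $C$ in the wqo $S_{\Lambda(C)}$. It has a finite basis inside $C$. For $J$ in this basis, $\wh P(J)(R)=1$, and the averages in \eqref{eq:low} tend to $\pi_C(\wh U)$ and $\pi_C\Delta_i$ as $m\to\infty$. It suffices to take $m$ large enough.
\end{proof}

\subsection{Upper Certificates}

Let $D\subseteq S$ be downward-closed, given by a basis of its complement. Call a distribution $\nu$ on $\wh S$ \emph{$D$-feasible} if
\[
\nu\wh P=\nu,\qquad\nu([D])=1,\qquad\nu\Delta_i\ge0\quad\text{for all }i .
\]
An \emph{upper certificate} is a pair $(D,\rho)$, with $\rho$ rational, such that $D$ is closed under successors and every $D$-feasible $\nu$ satisfies $\nu(\wh U)<\rho$. We check such pairs by linear programming, an approach familiar from performance bounds for queueing networks~\cite{KK}.

\begin{lemma}
\label{lem:upper}
Upper certificates are recursively enumerable. If $(D,\rho)$ is one and $y\in D$, then $\Phi_U<\rho$ holds $\Prob_y$-almost surely.
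\end{lemma}

\begin{proof}
From $y\in D$, the distribution $\pi_\LC$ is almost surely $D$-feasible, by Lemma~\ref{lem:drift}(ii). This proves the second assertion.

Let $N$ bound $K$ and the entries of the basis of $S\setminus D$. Closure of $D$ under successors can be checked on the states whose entries are at most $2N$. Consider the following finite linear system $\mathcal L_N$, whose unknown is a distribution $\nu$ on these states:
\[
\nu(D)=1,\qquad\nu(U)\ge\rho,\qquad\nu\Delta_i\ge0\ \text{ for all }i,\qquad\nu P(V)=\nu(V).
\]
Here $V$ ranges over the upward-closed sets that have a basis with entries at most $N$.

A $D$-feasible $\nu$ with $\nu(\wh U)\ge\rho$ gives a solution of $\mathcal L_N$ when all coordinates are capped at $2N$, because capping changes none of the functions involved. Conversely, suppose that $\mathcal L_N$ has a solution for all such $N$. Any weak limit point $\nu$ of these solutions is $D$-feasible and satisfies $\nu(\wh U)\ge\rho$, since $\wh P$ is regular. So for $D$ closed under successors, $(D,\rho)$ is a certificate if and only if some $\mathcal L_N$ has no solution.
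\end{proof}

The next lemma shows that these bounds are tight. The difficulty is that a feasible distribution may mix classes whose drifts have opposite signs. We dominate all of them by a single admissible class.

\begin{lemma}
\label{lem:tight}
Assume that the system is non-critical from $x$. Let $C$ be an admissible class and $D=\bigcup_{I\in C}I$. Then $(D,\rho)$ is an upper certificate for every rational $\rho>\pi_C(\wh U)$.
\end{lemma}

\begin{proof}
By (M4), $D$ is closed under successors. By the formula for $\wh P$, so is $[D]$. Also, (M4) and (M2) give
\begin{equation}
\label{eq:onD}
\Esp_y\Phi_U\le\pi_C(\wh U)\qquad\text{for all }y\in D .
\end{equation}
We use one more consequence of (M4) and of the irreducibility of $C$:
\begin{description}
\item[$(*)$] If an ideal $J$ includes an element of $C$, then so does every ideal reachable from $J$. Moreover, for each $I\in C$, some ideal reachable from $J$ includes $I$.
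\end{description}
Let $\nu$ be $D$-feasible. We must show that $\nu(\wh U)\le\pi_C(\wh U)$. After replacing $\nu$ by $(\nu+\pi_C)/2$, we may assume that $C$ is a class of $\nu$. Let $\Gamma$ be the union of the sets $\Lambda(C')$ over the classes $C'$ of $\nu$.

\emph{1. We have $I^\Gamma\subseteq D$ for all $I\in C$.} Let $i\in\Gamma$. Coordinate $i$ is unbounded on $D$, so by compactness some sequence in $C$ converges to an ideal $J$ with $J(i)=\omega$. By Lemma~\ref{lem:top}(i), $J$ belongs to $[D]$ and includes an element of $C$. By $(*)$, every $I\in C$ is included in an ideal $J'$ reachable from $J$. Such a $J'$ satisfies $J'\subseteq D$ and $J'(i)=\omega$. Hence $D$ is closed under incrementing coordinate $i$. As this holds for all $i\in\Gamma$, the claim follows.

\emph{2. One class dominates all classes of $\nu$.} Fix $I_0\in C$ and run the $\wh P$-chain $(Y_n)$ from $I_0^\Gamma$. It stays in $S_\Gamma\cap[D]$. Let $C'$ be a class of $\nu$ and $J\in C'$. The coordinates of $J$ outside $\Gamma$ are finite and $J\subseteq D$, so $J\subseteq I^\Gamma$ for some $I\in C$. By $(*)$, the upward-closed set $\{J'\in S_\Gamma:J\subseteq J'\}$ remains reachable at all times. By Corollary~\ref{cor:gap} on $S_\Gamma$, the run almost surely visits it. From that time on, we can couple the run above a chain started from $J$. Hence the limit class $C^*$ of $(Y_n)$ almost surely satisfies
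\begin{equation}
\label{eq:star}
\pi_{C^*}(\wh V)\ge\pi_{C'}(\wh V)\qquad\text{for all upward-closed $V$ and all classes $C'$ of $\nu$.}
\end{equation}
Almost surely, we also have $C^*\subseteq[D]$ and $\Gamma\subseteq\Lambda(C^*)$, since these are closed conditions, and $\pi_{C^*}\Delta_i\ge0$ for $i\notin\Gamma$, by Lemma~\ref{lem:drift}(ii). Fix one class $C^*$ with all these properties.

\emph{3. The class $C^*$ is admissible.} We have $D\subseteq\dn\Post^*(x)$, so only the drifts in $\Gamma$ remain to be checked. Let $i\in\Gamma$. The classes $C'$ of $\nu$ with $i\notin\Lambda(C')$ have drift zero in coordinate $i$, and $\nu\Delta_i\ge0$. So some class $C'$ of $\nu$ has $i\in\Lambda(C')$ and $\pi_{C'}\Delta_i\ge0$. By Lemma~\ref{lem:top}(iv), the inequality \eqref{eq:star} extends to all upward-closed subsets of $\wh S$. Lemma~\ref{lem:drift}(i) then gives $\pi_{C^*}\Delta_i\ge\pi_{C'}\Delta_i\ge0$.

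\emph{4. Conclusion.} By non-criticality, Lemma~\ref{lem:lower}(ii) applies to $C^*$, for any $\varepsilon>0$. Choose $t$ with $\beta_t\le\varepsilon$. Replacing the entries $\omega$ of an element of $C^*$ by a large integer gives a state $y\in D\cap R_t$. By \eqref{eq:star}, Lemma~\ref{lem:lower}(i) and \eqref{eq:onD},
\[
\nu(\wh U)\le\pi_{C^*}(\wh U)\le\Esp_y\Phi_U+2\varepsilon\le\pi_C(\wh U)+2\varepsilon .\qedhere
\]
\end{proof}

\subsection{The Procedure}

Procedure~\ref{alg:freq} enumerates both kinds of certificates while it explores the chain. The law of $X_n$ is rational and finitely supported, so each iteration is an exact finite computation.

\begin{algorithm}[h]
\caption{Approximation of a limit frequency}
\label{alg:freq}
\begin{algorithmic}[1]
\Require a monotone counter system, $x\in S$, a basis of $U$, a rational $\varepsilon>0$
\Ensure $n$ and $u_n$ such that $\Phi_U\le u_n(X_n)$ almost surely and $\Esp_x[u_n(X_n)-\Phi_U]\le\varepsilon$
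\For{$n=1,2,\dots$}
\State run the enumerations of lower and upper certificates for $n$ steps
\State compute the law of $X_n$ under $\Prob_x$
\ForAll{$y$ in its support}
\State $u_n(y)\gets\min\bigl(\{1\}\cup\{\rho:(D,\rho)\text{ found},\ y\in D\}\bigr)$
\State $l_n(y)\gets\max\bigl(\{0\}\cup\{\rho-\beta_t:\text{lower certificate found},\ t\le n,\ y\in R_t\}\bigr)$
\EndFor
\If{$\Esp_x[u_n(X_n)-l_n(X_n)]\le\varepsilon$} \Return $n,u_n$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Termination]
\label{prop:term}
If the system is non-critical from $x$, then Procedure~\ref{alg:freq} terminates.
\end{proposition}

\begin{proof}
By Fatou's lemma, it suffices to show that, almost surely,
\[
\limsup_nu_n(X_n)\le\Phi_U\le\liminf_nl_n(X_n).
\]
Almost surely, the limit class $C$ of the run is admissible. The run enters $D=\bigcup_{I\in C}I$ and stays there. Lemma~\ref{lem:tight} then gives the first inequality.

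Let $\Gamma=\Lambda(C)$. By non-criticality and Lemma~\ref{lem:drift}(ii), the counters in $\Gamma$ tend to infinity. From some time on they are at least $K$, and $X_n^\Gamma$ then follows transitions of $\wh P$. For $J\in C$, the clopen set $\{I:I^\Gamma=J\}$ has positive $\pi_C$-measure, so it is visited infinitely often. Hence $X_n^\Gamma\in C$ for all large $n$. For each certificate given by Lemma~\ref{lem:lower}(ii) and each $t$, we thus have $X_n\in R_t$ for all large $n$. This gives the second inequality.
\end{proof}

\begin{theorem}
\label{thm:algo}
For every monotone counter system, any output of Procedure~\ref{alg:freq} meets its specification. Consequently, given a monotone counter system that is non-critical from $x$, an upward-closed $U$ and a rational $\varepsilon>0$, one can compute a finitely supported rational distribution within Wasserstein distance $\varepsilon$ of the law of $\Phi_U$. In particular, one can compute $\Esp_x\Phi_U$ up to $\varepsilon$.
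\end{theorem}

\begin{proof}
By the Markov property and Lemma~\ref{lem:upper}, $\Phi_U\le u_n(X_n)$ almost surely. By Lemma~\ref{lem:lower}(i), $\Esp_x\Phi_U\ge\Esp_xl_n(X_n)$. On exit, we therefore have $\Esp_x|u_n(X_n)-\Phi_U|\le\varepsilon$, and the law of $u_n(X_n)$ is the required distribution. Termination is Proposition~\ref{prop:term}.
\end{proof}

The same certificates handle repeated coverability, whose approximation for pVASS was raised in~\cite{ABM}.

\begin{corollary}
\label{cor:repeated}
For a monotone counter system that is non-critical from $x$, the probability of visiting an upward-closed set $U$ infinitely often from $x$ can be computed up to any precision.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:gap}, this probability equals $\Prob_x(\Phi_U>0)$ and also $\lim_n\Prob_x(X_n\notin\widetilde U)$. The numbers $\Prob_x(X_n\notin D)$ are upper bounds whenever $D$ is downward-closed, closed under successors and disjoint from $U$. Such sets can be enumerated, and $\widetilde U$ is one of them.

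For lower bounds, define $l'_n$ like $l_n$, with $1-\beta_t$ in place of $\rho-\beta_t$, using only the certificates with $\rho>0$. Then $\Esp_xl'_n(X_n)\le\Prob_x(\Phi_U>0)$ by Lemma~\ref{lem:lower}(i). The proof of Proposition~\ref{prop:term} shows that $l'_n(X_n)\to1$ almost surely on $\{\Phi_U>0\}$. So both families of bounds come arbitrarily close to the probability.
\end{proof}

\section{Applications}
\label{sec:appli}

\subsection{Galton--Watson Processes}

In a multi-type Galton--Watson process $(Z_n)$ on $\Nat^d$, each individual of type $i$ is replaced at each step by an independent random vector of children, with law $\mu^{(i)}$. The kernel is monotone~\cite{FFFY}, since additional individuals only add children. This remains true with immigration, and in an i.i.d.\ random environment, because mixtures of monotone kernels are monotone. Theorems~\ref{thm:ergodic} and~\ref{thm:law} therefore hold for all these processes, including reducible ones and those with infinite means.

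In~\cite{FFFY}, the process is shown to be an effective pWSTS under three assumptions. Each $\mu^{(i)}$ is computable, its support is decidable, and one can decide whether its support meets a given set $\up v$. These assumptions make coverability probabilities computable. They do not do so for frequencies.

\begin{proposition}
\label{prop:undec}
No algorithm computes $\Esp_x\Phi_U$ up to $1/5$ for all two-type Galton--Watson processes presented with these three assumptions, even for $x=(1,0)$ and $U=\up(0,1)$.
\end{proposition}

\begin{proof}
An individual of type 1 has one child of type 1 and $N$ children of type 2. An individual of type 2 has one child of type 2 with probability $1/2$, and no child otherwise. Let $\alpha$ be the geometric law on $\Nat$ with mean $1/4$, and let $\kappa(2^k)=1/(k(k+1))$ for $k\ge1$. Given a Turing machine, put $\theta=2^{-t}$ if it halts at step $t\ge1$, and $\theta=0$ if it never halts. Let $N$ have law $(1-\theta)\alpha+\theta\kappa$. This law has support $\Nat$ and is computable uniformly in the machine, so the three assumptions hold.

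If $\theta=0$, the mean number of individuals of type 2 never exceeds $1/2$. Hence $\Esp_x\Phi_U\le1/2$. If $\theta>0$, then
\[
\Prob_x(Z_n\notin U)=\prod_{k<n}\Esp\bigl[(1-2^{-k})^N\bigr].
\]
For $k\ge1$ we have $\Prob(N\ge2^k)\ge\theta/k$, so the $k$-th factor is at most $1-(1-e^{-1})\theta/k$. The product tends to $0$, and $\Esp_x\Phi_U=1$. An approximation up to $1/5$ would thus decide whether the machine halts.
\end{proof}

\subsection{Interacting Queues}

Lemma~\ref{lem:drift}(ii) does not use non-criticality. So in every monotone counter system, each counter almost surely has an asymptotic speed, and the frequency of each entry of the table exists by Theorem~\ref{thm:ergodic}. The following classical model illustrates Definition~\ref{def:noncrit}.

\begin{example}[Slotted ALOHA]
There are $d$ queues, with rational parameters $p_i,\lambda_i\in(0,1)$. At each step, each non-empty queue $i$ transmits with probability $p_i$, and sends away one packet if no other queue transmits. Each queue $i$ then receives a packet with probability $\lambda_i$. All these choices are independent.

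This counter system is monotone. Indeed, use the same coins from $z\le z'$. If queue $i$ sends a packet from $z'$, then from $z$ it either sends one too or is empty.

Each $S_\Gamma$ is irreducible, so it contains at most one class. For $i\in\Gamma$, the kernel on $S_\Gamma$ does not depend on $\lambda_i$. The drift of that class in coordinate $i$ is therefore $\lambda_i$ minus a number independent of $\lambda_i$. When the other parameters are fixed, at most $2^{d-1}$ values of $\lambda_i$ thus make such a drift vanish. If none of the $\lambda_i$ takes an exceptional value, Theorem~\ref{thm:algo} approximates the long-run fraction of time during which given queues exceed given thresholds. This holds for any number of queues, whether or not some of them are overloaded.
\end{example}

\section{Conclusion and open problems}
\label{sec:ccl}

Stochastic monotonicity on a countable well-quasi-order is enough for a full description of long-run frequencies. Almost every run selects one positive recurrent class of the completed chain. This class determines the time averages of all monotone functions, and the distribution at time $n$ is asymptotically a mixture of the periodic regimes of such classes. The completion also yields limit values for monotone cost minimization, and an approximation algorithm for non-critical monotone counter systems.

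Three questions remain. First, we do not know whether frequencies can be approximated for critical monotone counter systems, nor whether non-criticality is decidable. Second, we give no bound on the running time of Procedure~\ref{alg:freq}. Such a bound would presumably depend on the distance of the drifts from zero. Third, the policy of Theorem~\ref{thm:control} depends on the initial state and bounds the expected average cost. We do not know whether one stationary policy can serve all initial states, or control the averages along individual runs.

\paragraph*{Use of AI.}
This paper, including its proofs, was written by an AI model. The proofs have not been checked with a proof assistant.

\end{document}
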